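\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{txfonts}

\newcommand{\qed}{\hspace*{\fill}\rule{1ex}{1ex}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ZM}{\mathbf{Z}_M}
\newcommand{\TV}{\mathrm{TV}}

\title{Secure Multiplex Coding with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}

\allowdisplaybreaks

\begin{document}
\maketitle
\thispagestyle{plain}

\begin{abstract}
Secure multiplex coding exceeds the secrecy capacity by assuming that the eavesdropper is uncertain about the other messages. We drop this assumption and require each of many short messages to be $(\eps,\delta)$-differentially private with $\delta\to0$, while the legitimate receiver decodes all of them. For one-bit messages over binary symmetric channels, we determine the capacity for every $\eps$ up to the privacy level of uncoded transmission. For general finite broadcast channels with a common message, we determine it up to $o(\eps^2)$ as $\eps\to0$, under a nondegeneracy condition. The relative gain over the secrecy capacity is then independent of the channel to leading order. When the legitimate channel has no zero transition probability and the secrecy capacity is positive, we characterize when a finite $\eps$ causes no rate loss, and show that otherwise the loss is $e^{-\Theta(\eps)}$ as $\eps\to\infty$.
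\end{abstract}

\begin{IEEEkeywords}
differential privacy, secure multiplex coding, wiretap channel
\end{IEEEkeywords}

\section{Introduction}\label{sec1}
In the wiretap channel of Wyner \cite{wyner75}, and in its extension with a common message by Csisz\'ar and K\"orner \cite{csiszar78}, a sender Alice hides a message for Bob from a second receiver Eve by mixing randomness into her signal. The randomness lowers the rate from Bob's channel capacity $C_B$ to the secrecy capacity $C_s$. The secure multiplex coding of Kobayashi, Yamamoto and Ogawa \cite{kobayashi13} recovers this loss by letting several messages randomize one another. Matsumoto and Hayashi \cite{matsumoto11} gave its capacity region with a common message and with secrecy constraints on all collections of messages.

The protection of one message in these schemes rests on Eve's uncertainty about the others. Later work allows dependent or non-uniform messages \cite{hayashi16,chou17}, but still needs this uncertainty. Consider the application suggested in \cite{hayashi16}, in which the messages are records of different persons. Alice cannot know how many of the records Eve already has. The usual way to protect one record against an adversary who may know all the others is differential privacy \cite{dwork06,dwork06b}: changing one record must change the probability of any event by at most a factor $e^\eps$, up to an additive term $\delta$. It assumes nothing about the distribution of the records. This raises the question of how much of the gain of multiplexing survives under such a guarantee.

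In this paper we study this question for a growing number of $M$-ary messages, with $\eps$ fixed and $\delta\to0$. Write $C(\eps)$ for the capacity and $h$ for the binary entropy. We prove the following.

(1) Let $M=2$, and let Bob and Eve have binary symmetric channels with crossover probabilities $p<p'<1/2$. Then
\[
C(\eps)=\frac{h(p')-h(p)}{h(1/(1+e^\eps))}\log2
\quad\mbox{for }0\le\eps\le\log\frac{1-p'}{p'}.
\]
This range contains every $\eps$ for which uncoded transmission is not already private (Theorem \ref{th:bsc}).

(2) For every finite channel satisfying a nondegeneracy condition, for instance that the rows of Eve's transition matrix are linearly independent,
\[
C(\eps)=C_s\Bigl(1+\frac{\lfloor M^2/4\rfloor}{2M^2\log M}\,\eps^2\Bigr)+o(\eps^2)\qquad(\eps\to0).
\]
The same law holds with a common message (Theorem \ref{th:quad}).

(3) Suppose that Bob's transition probabilities are positive and $C_s>0$. Then $C(\eps)=C_B$ for some finite $\eps$ if and only if a simple condition on the two transition matrices holds. When it fails, coming within $\Delta$ of $C_B$ requires $\eps$ of order $\log(1/\Delta)$, and this order suffices (Theorem \ref{th:loss}).

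The converses hold for any $\delta\to0$, and the codes have $\delta\le e^{-c\sqrt n}$ at block length $n$. We do not determine $C(\eps)$ for all $\eps$ on a general channel, and we do not treat $\delta=0$.

Semantically secure wiretap codes \cite{bellare12} also need no assumption on the messages, but they are limited to the rate $C_s$. Channel noise has been used for differential privacy in wireless learning \cite{liu21}, where the receiver is itself the adversary and obtains only a noisy aggregate. We know of no earlier capacity result for the present problem.

Our outer code draws codewords that are correlated with the messages. This idea comes from joint source-channel coding \cite{cover80}, and it has been applied to secrecy in \cite{merhav08,villard14,song15}. The main new ingredient is the correlation used for (2). To meet the converse, Eve's log-likelihood ratio for each message must be close to $\pm\eps$ most of the time, yet exceed $\eps$ only with negligible probability. We arrange this by coupling each message to a periodic function of a random projection of the whole channel input.

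Section \ref{sec2} collects the known results that we use. Section \ref{sec3} formulates the problem and proves the capacity results. Section \ref{sec4} supplies the construction needed for (2). Section \ref{sec5} gives concluding remarks.

\section{Preliminary}\label{sec2}
\subsection{Broadcast channels with confidential messages}
The channels $P_{Y|X}$ to Bob and $P_{Z|X}$ to Eve are memoryless, with finite alphabets $\mathcal X$, $\mathcal Y$, $\mathcal Z$. Logarithms are natural. Define
\begin{equation}
C_s(R_0)=\max\,[I(V;Y|U)-I(V;Z|U)],\label{eq:cs}
\end{equation}
where the maximum is over finite Markov chains $U\to V\to X\to YZ$ with $\min[I(U;Y),I(U;Z)]\ge R_0$. We consider only those $R_0\ge0$ for which such a chain exists, and write $C_s=C_s(0)$.

\begin{theorem}\label{th:ck}\cite{csiszar78}
The maximum in (\ref{eq:cs}) is attained, with constant $U$ if $R_0=0$, and the set $\{(R_0,R_e):0\le R_e\le C_s(R_0)\}$ is closed. Suppose that a sequence of codes conveys independent uniform messages $(S,E)$ to Bob and $E$ to Eve with vanishing error probability, and that $E$ has asymptotic rate at least $R_0$. Then $\liminf_n H(S|Z^n)/n\le C_s(R_0)$.
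\end{theorem}

\subsection{Channel resolvability}
Let $\TV(P,Q)=\frac12\|P-Q\|_1$.

\begin{lemma}\label{lem:res}\cite{hayashi06,cuff13}
Let $(V,Z)$ be finite random variables, and let $V_1,\ldots,V_D$ be independent copies of $V$. For every real $\tau$,
\[
\E\,\TV\Bigl(\frac1D\sum_{k}P_{Z|V=V_k},P_Z\Bigr)
\le\Pr\Bigl[\log\frac{P_{Z|V}(Z|V)}{P_Z(Z)}>\tau\Bigr]+\sqrt{\frac{e^\tau}{D}}.
\]
\end{lemma}

\subsection{Concentration inequalities}
Besides the Chernoff bound, we use Gaussian concentration and Talagrand's inequality.

\begin{proposition}\label{prop:conc}\cite{ledoux01}
Let $F:\mathbf R^L\to\mathbf R$ be $1$-Lipschitz and $r>0$.

(a) If $a\sim N(0,I/L)$, then $\Pr[|F(a)-\E F(a)|\ge r]\le2e^{-Lr^2/2}$.

(b) If $F$ is convex and $x$ has independent coordinates in $[-B,B]$, then $F(x)$ differs from its median by at least $r$ with probability at most $4e^{-r^2/(16B^2)}$.
\end{proposition}

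\section{Secure multiplex coding with differential privacy}\label{sec3}
\subsection{Formulation and converse}
Fix $M\ge2$ and $\eps\ge0$, and let $\ZM$ be the integers modulo $M$. Put
\[
d_\eps(P,Q)=\sum_z[P(z)-e^\eps Q(z)]_+=\max_{\mathcal A}\,[P(\mathcal A)-e^\eps Q(\mathcal A)].
\]
This quantity does not increase when both distributions pass through the same channel.

\begin{definition}
A code of length $n$ for $T$ messages consists of a stochastic encoder from $\ZM^T\times\mathcal E$ to $\mathcal X^n$, Bob's decoder for $(s,e)\in\ZM^T\times\mathcal E$, and Eve's decoder for the common message $e$. Its error probability is the maximum over $(s,e)$. It is \emph{$(\eps,\delta)$-differentially private} if
\[
d_\eps(P_{Z^n|s,e},P_{Z^n|s',e})\le\delta
\]
for all $e$ and all $s,s'$ that differ in one coordinate.

A pair $(R_0,R)$ is \emph{achievable} if there is a sequence of $(\eps,\delta_n)$-differentially private codes with vanishing error probability, $\delta_n\to0$, $\liminf\frac1n\log|\mathcal E_n|\ge R_0$ and $\liminf\frac1nT_n\log M\ge R$. The \emph{capacity} $C(\eps,R_0)$ is the largest $R$ such that $(R_0,R)$ lies in the closure of the achievable pairs. We write $C(\eps)=C(\eps,0)$.
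\end{definition}

Define $w=\lfloor M^2/4\rfloor/M^2$ and
\begin{equation}
\ell(\eps)=\max_{0\le k\le M}\Bigl[\frac{k\eps e^\eps}{ke^\eps+M-k}-\log\frac{ke^\eps+M-k}{M}\Bigr].\label{eq:ell}
\end{equation}
The bracket is the divergence from the uniform distribution of a distribution with $k$ weights proportional to $e^\eps$ and the others proportional to $1$. Hence $\ell(\eps)<\log M$. The bracket equals $\frac kM(1-\frac kM)\frac{\eps^2}2+O(\eps^3)$, so
\begin{equation}
\ell(\eps)=w\eps^2/2+O(\eps^3).\label{eq:ellexp}
\end{equation}
For $\delta=0$, part (a) of the next lemma is known \cite{kairouz16,wang16}; see also \cite{cuffyu16}.

\begin{lemma}\label{lem:leak}
Let the channel $(Q_s)_{s\in\ZM}$ from $S$ to $Z$ satisfy $d_\eps(Q_s,Q_{s'})\le\delta$ for all $s,s'$.

(a) If $S$ is uniform, then $I(S;Z)\le\ell(\eps)+M\delta\log M$.

(b) If $S$ takes two values with probabilities $1-\gamma$ and $\gamma\le1/2$, then $I(S;Z)\le\gamma\eps+M\delta(1-\log\gamma)$.
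\end{lemma}

\noindent\emph{Proof.}
For a nonnegative vector $v$, let $\bar v=\sum_sP_S(s)v_s$ and $\Phi(v)=\sum_sP_S(s)v_s\log(v_s/\bar v)$. Then $I(S;Z)=\sum_z\Phi((Q_s(z))_s)$. The function $\Phi$ is convex and homogeneous, hence subadditive.

Put $\tilde Q_s(z)=\min[Q_s(z),e^\eps\min_{s'}Q_{s'}(z)]$. Each remainder $Q_s-\tilde Q_s$ has mass at most $M\delta$. If $p_0$ is the least positive value of $P_S$, then $\Phi(v)\le\bar v\log(1/p_0)$, so the remainders contribute at most $M\delta\log(1/p_0)$. Each vector $(\tilde Q_s(z))_s$ is a multiple of a point of the cube $[1,e^\eps]^M$.

In case (a), the convex function $\Phi(v)-\ell(\eps)\bar v$ is nonpositive at the vertices of this cube by (\ref{eq:ell}), hence on the whole cube. So $\tilde Q$ contributes at most $\ell(\eps)$.

In case (b), call the two values $0$ and $1$. The expression $\sum_sP_S(s)[v_s\log(v_s/r)-v_s+r]$ is minimized at $r=\bar v$, where it equals $\Phi(v)$. Taking $r=v_0$ gives $\Phi(v)\le\gamma(\eps v_1-v_1+v_0)$ on the cube. So $\tilde Q$ contributes at most $\gamma(\eps+M\delta)$. \qed

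\begin{theorem}\label{th:conv}
For every channel,
\[
C(\eps,R_0)\le\frac{C_s(R_0)}{1-\ell(\eps)/\log M}.
\]
\end{theorem}

\noindent\emph{Proof.}
Use the code with independent uniform messages $S=(S_1,\ldots,S_T)$ and $E$. Let $S_{-i}$ denote the secret messages other than $S_i$. By independence and Lemma \ref{lem:leak}(a),
\[
I(S;Z^n)\le\sum_iI(S_i;Z^n|S_{-i},E)\le T(\ell(\eps)+o(1)).
\]
Thus $\liminf H(S|Z^n)/n\ge R(1-\ell(\eps)/\log M)$, and Theorem \ref{th:ck} applies. \qed

In particular, multiplexing gains nothing at $\eps=0$.

\subsection{Codes from private embeddings}
All our direct parts start from a private correlation between messages and channel inputs, for which no decodability is required.

\begin{definition}
An \emph{embedding} of $t$ messages into $L$ letters is a finite Markov chain $(S,U)\to V\to X^L\to Y^LZ^L$ in which $S$ is uniform on $\ZM^t$ and independent of $U$. Its \emph{value} is
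\[
I(V;Y^L|U)-I(V;Z^L|S,U).
\]
Let $Q_{s,u}$ be the law of $Z^L$ given $(s,u)$, and let $\mathbf 1_j$ be the $j$-th unit vector. The embedding is \emph{$(\eps,\delta)$-private} if
$\E\,d_\eps(Q_{S,U},Q_{S+d\mathbf 1_j,U})\le\delta$ for all $j\le t$ and $d\in\ZM$.
\end{definition}

\begin{theorem}\label{th:code}
Let $R>0$ and $c_0>0$. Suppose that for all large $L$ there is an $(\eps,e^{-c_0L})$-private embedding of $t=\lfloor LR/\log M\rfloor$ messages into $L$ letters, and that
\begin{align*}
\liminf_L\ (\mbox{value})/L&>R,\\
\liminf_L\ \min[I(U;Y^L),I(U;Z^L)]/L&\ge R_0.
\end{align*}
Then $C(\eps,R_0)\ge R$. Pairs arbitrarily close to $(R_0,R)$ are achieved with error probability and $\delta_n$ at most $e^{-c\sqrt n}$, where $c>0$ depends on the pair.
\end{theorem}

\noindent\emph{Proof.}
Fix $\eta>0$ so small that the value exceeds $t\log M+4\eta L$ for large $L$. We first build a code of length $L^2$ from $L$ independent copies of the embedding. Bold letters denote the resulting $L$-tuples, and $P$ denotes their law.

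Take $\lceil e^{L^2(R_0-3\eta)}\rceil$ common messages, and draw $\mathbf u(e)\sim P(\mathbf u)$ independently for each. Let $D=\lceil\exp(LI(V;Z^L|S,U)+2\eta L^2)\rceil$. For each $e$, each $\mathbf s\in\ZM^{tL}$ and each $k\le D$, draw independently
\[
\mathbf v(e,\mathbf s,k)\sim P(\mathbf v|\mathbf s,\mathbf u(e)).
\]
Alice picks $k$ uniformly and generates her input from $\mathbf v(e,\mathbf s,k)$ by $P(\mathbf x|\mathbf v)$. For uniform $\mathbf s$, and on average over the codebook, the transmitted and received tuples have law $P$.

Every information density used below is a sum of $L$ i.i.d.\ terms. Each term is a difference of two variables of the form $\iota=-\log P(Y^L|\cdot)$ or $\iota=-\log P(Z^L|\cdot)$. These satisfy $\iota\ge0$ and $\E e^{\iota/L}\le\max(|\mathcal Y|,|\mathcal Z|)$, because $\sum p^{1-1/L}\le K$ for any distribution $p$ on $K^L$ points. By the Chernoff bound, each density deviates from its mean by $\eta L^2$ or more with probability $e^{-\Omega(L)}$, uniformly over embeddings.

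If there is more than one common message, Bob looks for the unique $e$ with
\[
\log\frac{P(\mathbf y|\mathbf u(e))}{P(\mathbf y)}>LI(U;Y^L)-\eta L^2,
\]
and Eve does the same with $Z$ in place of $Y$. By Markov's inequality a wrong $e$ passes with probability at most $e^{-L^2(R_0-2\eta)}$ for large $L$. So both decoders fail with probability $e^{-\Omega(L)}$.

Bob then looks for the unique $(\mathbf s,k)$ whose codeword satisfies
\[
\log\frac{P(\mathbf y|\mathbf v)}{P(\mathbf y|\mathbf u(e))}>LI(V;Y^L|U)-\eta L^2.
\]
We have $\sum_{\mathbf s}P(\mathbf v|\mathbf s,\mathbf u)=M^{tL}P(\mathbf v|\mathbf u)$. Hence the expected number of wrong pairs that pass is at most
\[
DM^{tL}\exp(-LI(V;Y^L|U)+\eta L^2)\le2e^{-\eta L^2}.
\]

Let $\hat Q_{\mathbf s,e}$ be Eve's actual output law, and let $Q_{\mathbf s,e}=P(\mathbf z|\mathbf s,\mathbf u(e))$. Apply Lemma \ref{lem:res} conditionally on $(\mathbf s,\mathbf u(e))$, with $\tau=LI(V;Z^L|S,U)+\eta L^2$. It shows that $\TV(\hat Q_{\mathbf s,e},Q_{\mathbf s,e})$ has mean $e^{-\Omega(L)}$.

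Let $b(e)$ be the average over $\mathbf s$ of the sum of the error probability, this distance, and
\[
\sum_{j\le tL}\sum_{d\in\ZM}d_\eps(Q_{\mathbf s,e},Q_{\mathbf s+d\mathbf 1_j,e}).
\]
Changing one message changes only one factor of the product $Q_{\mathbf s,e}$, so the double sum has mean at most $tLMe^{-c_0L}$. We can therefore fix a codebook and keep at least half of the common messages, so that $b(e)\le e^{-\Omega(L)}$ for all that remain.

It remains to pass from the average over $\mathbf s$ to the maximum. Alice draws one uniform $\mathbf r\in\ZM^{tL}$ and sends it to Bob in a header of length $O(L^2)$, using a channel code with exponentially small error. This is possible because a positive value implies $C_B>0$. She then uses the above code $m$ times, adding the same $\mathbf r$ to the secret messages each time. Whatever the messages are, the tuple encoded in each block is uniform. So the error probability is $(m+1)e^{-\Omega(L)}$.

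For privacy we may reveal $\mathbf r$ to Eve. Given $\mathbf r$, the header and the blocks are independent, and changing one message affects one block. We have
\[
d_\eps(\hat Q,\hat Q')\le d_\eps(Q,Q')+\TV(\hat Q,Q)+e^\eps\TV(\hat Q',Q').
\]
Averaging over $\mathbf r$ shows that the code is $(\eps,\delta)$-differentially private with $\delta\le(1+e^\eps)\max_eb(e)$. Lengths $n$ between those of consecutive $L$ are reached by padding. As $m\to\infty$ and $\eta\to0$, the rates tend to $(R_0,R)$. \qed

Taking $L$ copies of a maximizer of (\ref{eq:cs}), independent of $S$, gives $C(\eps,R_0)\ge C_s(R_0)$.

\begin{remark}
The guarantee of \cite{kobayashi13} can be kept at no cost in rate. Send the header by a wiretap code with exponentially small error and leakage \cite{hayashi06}, which exists because $R>0$ forces $C_s>0$. If the messages happen to be independent and uniform, then the $m$ shifted tuples are jointly independent of $\mathbf r$. The leakage about the messages of any one block is then at most the leakage about $\mathbf r$ from the header, which tends to zero.
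\end{remark}

\subsection{Capacity of binary symmetric channels}
\begin{theorem}\label{th:bsc}
Let Bob and Eve have binary symmetric channels with crossover probabilities $0\le p<p'<1/2$. Put $q=1/(1+e^\eps)$ and suppose $q\ge p'$. Let $M$ be even, and let the maximum in (\ref{eq:ell}) be attained at $k=M/2$. This always holds for $M=2$, and it holds for each even $M$ when $\eps$ is small. Then
\begin{equation}
C(\eps)=\frac{h(p')-h(p)}{\log(M/2)+h(q)}\log M.\label{eq:bsc}
\end{equation}
\end{theorem}

\noindent\emph{Proof.}
Here $C_s=h(p')-h(p)$ \cite{wyner75} and $\ell(\eps)=\log2-h(q)$, so Theorem \ref{th:conv} gives the converse.

Let $R$ be positive and less than the right side of (\ref{eq:bsc}). Since $C_s\le h(q)$, we have $t=\lfloor LR/\log M\rfloor\le L$. For $j\le t$, let $X_j$ be the parity of $S_j$, flipped independently with probability $(q-p')/(1-2p')$. Let the other letters be independent uniform bits. Take $V=X^L$ and constant $U$.

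Eve sees each parity through a binary symmetric channel with crossover probability $q$, so the embedding is $(\eps,0)$-private. Since $X^L$ is uniform, its value is
\[
I(X^L;Y^L)-I(X^L;Z^L)+I(S;Z^L)=LC_s+t(\log2-h(q)).
\]
Divided by $L$, this tends to a limit larger than $R$. Theorem \ref{th:code} completes the proof. \qed

\begin{remark}
For $M=2$, $p=0.01$, $p'=0.1$ and $\eps=2$, the values of $C_s$, $C(\eps)$ and $C_B$ are about $0.388$, $0.737$ and $0.919$ bits. For $M=2$ and $p=0$, formula (\ref{eq:bsc}) reaches $C_B$ at $q=p'$. In that case $C(\eps)=\min[1,h(p')/h(q)]\log2$ for all $\eps$.
\end{remark}

\subsection{Capacity of general channels for small $\eps$}
We mark single-letter auxiliary variables with a star, to distinguish them from the variables of an embedding.

\begin{theorem}\label{th:quad}
Suppose that some maximizer $(U^*,V^*,X)$ of (\ref{eq:cs}) has $I(V^*;Z|U^*)>0$. Then, as $\eps\to0$,
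\begin{equation}
C(\eps,R_0)=C_s(R_0)\Bigl(1+\frac{w\eps^2}{2\log M}\Bigr)+o(\eps^2).\label{eq:quad}
\end{equation}
Moreover, (\ref{eq:quad}) holds for every $R_0$ if the rows of $P_{Z|X}$ are linearly independent.
\end{theorem}

Some hypothesis is needed: if $Z$ is independent of $X$, then $C(\eps)=C_s=C_B$. The direct part rests on the following proposition, which is proved in Section \ref{sec4}.

\begin{proposition}\label{prop:emb}
Let $V^*\to X\to YZ$ be a finite Markov chain with $I(V^*;Z)>0$, and let $\rho,\eta_0>0$. For each sufficiently small $\eps>0$ there is $c>0$ with the following property. For all large $L$ and all $t\le\rho L$, there is an $(\eps,e^{-cL})$-private embedding of $t$ messages into $L$ letters whose value is at least
\[
L[I(V^*;Y)-I(V^*;Z)]+(1-\eta_0)\,t\,\frac{w\eps^2}2-O(\log L).
\]
In it, $U$ is constant, $V$ is a sequence of length $L$ with a fixed type within $O(1/L)$ of $P_{V^*}$, and $X^L$ is generated from $V$ by $P_{X|V^*}^L$.
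\end{proposition}

\noindent\emph{Proof of Theorem \ref{th:quad}.}
Theorem \ref{th:conv} and (\ref{eq:ellexp}) give the upper bound, and they settle the case $C_s(R_0)=0$. Assume $C_s(R_0)>0$. If Eve's rows are linearly independent, then $I(V^*;Z|U^*)=0$ would imply $I(V^*;X|U^*)=0$ and hence $C_s(R_0)=0$. So the second claim follows from the first.

Choose $u_0$ with $P_{U^*}(u_0)>0$ and $I(V^*;Z|U^*=u_0)>0$. Fix $\eta_0>0$, and let $0<R\le2C_s(R_0)$ satisfy
\begin{equation}
R<C_s(R_0)+(1-\eta_0)\frac{R}{\log M}\frac{w\eps^2}2.\label{eq:R}
\end{equation}
Split $L$ positions into groups of sizes $LP_{U^*}(u)+O(1)$. Embed all $t=\lfloor LR/\log M\rfloor$ messages into the group of $u_0$ by Proposition \ref{prop:emb}, applied to the chain conditioned on $U^*=u_0$. The required $\rho$ can be chosen independently of $\eps$. In each other group $u$, draw i.i.d.\ letters from $P_{V^*X|U^*=u}$. Finally, permute all positions by an independent uniform permutation $U$, and let $V$ consist of $U$ and the auxiliary letters.

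This embedding is $(\eps,e^{-\Omega(L)})$-private. The values of the groups add, so its value per letter is asymptotically at least the right side of (\ref{eq:R}).

The output $Y^L$ is exchangeable, and its type converges in probability to $P_Y$. Conditioning on the type gives $H(Y^L)\ge LH(Y)-o(L)$. Subadditivity and concavity of entropy within each group give $H(Y^L|U)\le LH(Y|U^*)+o(L)$. Hence $I(U;Y^L)\ge LR_0-o(L)$, and the same argument applies to $Z^L$. Theorem \ref{th:code} yields $C(\eps,R_0)\ge R$. As $\eta_0$ is arbitrary, (\ref{eq:quad}) follows. \qed

\subsection{When privacy causes no rate loss}
We now ask whether the full rate $C_B$, the original goal of multiplexing, is compatible with a finite $\eps$. There is no common message in this subsection.

Put two input letters in the same \emph{class} if their rows of $P_{Y|X}$ are equal, and let $\bar X$ be the class of $X$. Call a class \emph{active} if it has positive probability under some input distribution attaining $C_B$. Consider the following condition.

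(F) There are input distributions, supported on two different active classes respectively, that induce the same distribution of $Z$.

\begin{theorem}\label{th:loss}
Suppose that all entries of $P_{Y|X}$ are positive and $C_s>0$. If (F) holds, then $C(\eps)=C_B$ for all sufficiently large $\eps$. Otherwise there is $K>0$, depending only on the channel and $M$, such that for all $\eps\ge0$
\[
e^{-K(1+\eps)}\le C_B-C(\eps)\le Ke^{-\eps/3}.
\]
\end{theorem}

For example, (F) fails whenever each of the two matrices has pairwise distinct rows. We need two lemmas. The first compresses a private release with the exponential mechanism \cite{mcsherry07}, in the spirit of \cite{shah22}. Let $N$ take values in $\ZM$, with probability proportional to $e^{\eps/2}$ at $0$ and to $1$ elsewhere. Put $\beta=H(N)/\log M$. Then $\beta$ is continuous in $\eps$, equals $1$ only at $\eps=0$, and is $O(e^{-\eps/3})$.

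\begin{lemma}\label{lem:sep}
Let $W\to V^*\to X\to YZ$ be a finite Markov chain and $R>0$. If $(1-\beta)R<I(W;Y)$ and $\beta R<I(V^*;Y|W)-I(V^*;Z|W)$, then $C(\eps)\ge R$.
\end{lemma}

\noindent\emph{Proof.}
Let $t=\lfloor LR/\log M\rfloor$, and let $\eta>0$ be small. By Lemma \ref{lem:res} there are $\lceil M^{(1-\beta+\eta)t}\rceil$ points $c_j\in\ZM^t$ such that, for a uniform index $J'$, the law of $S'=c_{J'}+N^t$ is within $o(1)$ of uniform in total variation.

Given $S=s$, draw $J$ with probability proportional to $P_N^t(s-c_j)$. Changing one coordinate of $s$ changes each weight, and their sum, by a factor of at most $e^{\eps/2}$. So $J$ is $(\eps,0)$-private. The laws of $(S,J)$ and $(S',J')$ are within $o(1)$ of each other, and therefore $H(S|J)\le L\beta R+o(L)$.

Encode $J$ by a length-$L$ code for $P_{Y|W}$ with vanishing maximal error and a fixed composition tending to $P_W$. Pass the codeword through $P_{V^*|W}^L$ and then $P_{X|V^*}^L$. Let $V$ consist of $J$ and the $V^*$-letters, and let $U$ be constant. This embedding is $(\eps,0)$-private. By Fano's inequality and the chain rule,
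\begin{align*}
I(V;Y^L)&\ge H(J)+LI(V^*;Y|W)-o(L),\\
I(V;Z^L|S)&\le H(J|S)+LI(V^*;Z|W)+o(L).
\end{align*}
Since $H(J)-H(J|S)\ge L(1-\beta)R-o(L)$, Theorem \ref{th:code} applies. \qed

The second lemma adapts the tensorization of the ``more capable'' order \cite{korner77}.

\begin{lemma}\label{lem:tensor}
Let $A$ and $B$ be the outputs of two memoryless channels with input $X$, the second of which depends only on $\bar X$. Let $0<\alpha\le1$ and $b:\mathcal X\to\mathbf R$. If $I(\bar X;A)\ge\alpha I(\bar X;B)-\E b(X)$ for every law of $X$, then for every law of $X^n$,
\[
I(\bar X^n;A^n)\ge\alpha I(\bar X^n;B^n)-\sum_i\E b(X_i).
\]
\end{lemma}

\noindent\emph{Proof.}
Take the outputs conditionally independent given the input. Erase each $B_i$ independently with probability $1-\alpha$ to obtain $\tilde B_i$. Put $G_i=(A^{i-1},\tilde B_{i+1}^n)$. By telescoping,
\begin{align*}
&I(\bar X^n;A^n)-I(\bar X^n;\tilde B^n)\\
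&=\sum_i[I(\bar X^n;A_i|G_i)-I(\bar X^n;\tilde B_i|G_i)]\\
&\ge\sum_i[I(\bar X_i;A_i|G_i)-\alpha I(\bar X_i;B_i|G_i)]\ge-\sum_i\E b(X_i).
\end{align*}
Also $I(\bar X^n;\tilde B^n)=\alpha\sum_i[H(B_i|\tilde B^{i-1})-H(B_i|\bar X_i)]$, which is at least $\alpha I(\bar X^n;B^n)$. \qed

\noindent\emph{Proof of Theorem \ref{th:loss}.}
Suppose (F) holds. By averaging, some distribution attaining $C_B$ gives positive probability to both classes in (F). Let $V^*$ be the class under this distribution, and inside those two classes generate $X$ by the distributions in (F). Let $W$ be $V^*$ with the two classes merged. Then $I(V^*;Z|W)=0$, $I(V^*;Y|W)>0$ and $I(W;Y)+I(V^*;Y|W)=C_B$. If $I(W;Y)=0$, then $C_s=C_B$. Otherwise choose $\eps$ with $\beta=I(V^*;Y|W)/C_B$, and Lemma \ref{lem:sep} gives $C(\eps)=C_B$. Larger $\eps$ follow by monotonicity.

Next we bound the loss from above, for which we may assume $\eps>0$. Let $W$ include a flag. With probability $1-\alpha$, take $W=V^*=X$ attaining $C_B$. With probability $\alpha$, take a chain attaining $C_s$. Optimizing $\alpha$ in Lemma \ref{lem:sep} gives
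\[
C(\eps)\ge\Bigl(\frac{1-\beta}{C_B}+\frac\beta{C_s}\Bigr)^{-1}\ge C_B-\frac{\beta C_B^2}{C_s}.
\]

Now suppose (F) fails. Let $R\in[C_s/2,C_B)$ be achievable, put $\Delta=C_B-R$, and use the codes with uniform messages $S$. Below, $k$ and $K$ denote positive constants that depend only on the channel and $M$.

\emph{Single-letter bounds.}
For any input law, let $u$ be the probability that two independent copies of $\bar X$ differ, and let $p_*$ be the probability that $\bar X$ is inactive. For either output $A\in\{Y,Z\}$, Pinsker's inequality gives
\[
I(\bar X;A)\ge\tfrac18\sum_{\bar x,\bar x'}P(\bar x)P(\bar x')\,\|P_{A|\bar x}-P_{A|\bar x'}\|_1^2.
\]
Different classes have different rows for Bob. For different active classes, the convex hulls of Eve's rows are disjoint compact sets. Hence $I(\bar X;Y)\ge ku$ and $I(\bar X;Z)\ge k(u-2p_*)$. Bob's rows have finite pairwise divergences, so convexity gives $I(\bar X;Y)\le Ku$. Fano's inequality gives $H(\bar X)\le K\sqrt u$. Thus there is $\lambda\in(0,1]$, depending only on the channel, such that for all $\alpha\in(0,1]$,
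\begin{align}
I(\bar X;Z)&\ge\lambda I(\bar X;Y)-Kp_*,\label{eq:s1}\\
I(\bar X;Y)&\ge\alpha H(\bar X)-K\alpha^2.\label{eq:s2}
\end{align}

\emph{The encoder is nearly deterministic on classes.}
By Fano's inequality,
\[
I(\bar X^n;Y^n|S)=I(X^n;Y^n)-I(S;Y^n)\le n\Delta+o(n).
\]
Apply Lemma \ref{lem:tensor} to (\ref{eq:s2}) conditionally on $S$, with $\alpha=\sqrt{\Delta/C_B}$. This gives
\begin{equation}
H(\bar X^n|S)\le Kn\sqrt\Delta+o(n).\label{eq:det}
\end{equation}

\emph{Inactive classes are rare.}
Let $Q^*$ be Bob's capacity-achieving output law. For any input law,
\[
C_B-I(X;Y)=D(P_Y\|Q^*)+\sum_xP_X(x)[C_B-D(P_{Y|x}\|Q^*)],
\]
and all terms on the right are nonnegative. So the optimal input laws form the polytope on which $P_Y=Q^*$ and the last sum vanishes. On this polytope $p_*=0$. By Hoffman's bound \cite{hoffman52}, the distance to the nonempty solution set of a finite linear system is at most a constant times the violation of the system. Together with Pinsker's inequality, this gives $p_*\le K\sqrt{C_B-I(X;Y)}$. The time-averaged input law of the code has $I(X;Y)\ge R-o(1)$, so it has $p_*\le K\sqrt\Delta+o(1)$.

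\emph{A noisy copy of the messages.}
We use an auxiliary source, as in \cite{reznic06}. Put $\gamma=e^{-(1+\eps)/\lambda}$, and obtain $S'$ by adding $1$ to each $S_i$ independently with probability $\gamma$. Given $S'$, the messages are independent and two-valued. By Fano's inequality and Lemma \ref{lem:leak}(b),
\begin{align*}
I(\bar X^n;Y^n|S')&\ge I(S;Y^n|S')\ge Th(\gamma)-o(n),\\
I(S;Z^n|S')&\le\sum_iI(S_i;Z^n|S_{-i},S')\le T\gamma\eps+o(n).
\end{align*}
Also $I(\bar X^n;Z^n|S')\le I(S;Z^n|S')+H(\bar X^n|S)$. Apply Lemma \ref{lem:tensor} to (\ref{eq:s1}) conditionally on $S'$, and use (\ref{eq:det}) and the bound on $p_*$. We obtain
\[
\lambda Th(\gamma)\le T\gamma\eps+Kn\sqrt\Delta+o(n).
\]
We have $\lambda h(\gamma)\ge\gamma(1+\eps)$, and $T/n$ is bounded away from zero. Hence $\gamma\le K\sqrt\Delta$, which is the required lower bound on the loss. \qed

\section{Private embeddings from random projections}\label{sec4}
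This section proves Proposition \ref{prop:emb}. The letterwise embedding of Theorem \ref{th:bsc} relies on all of Eve's outputs being equally informative. On an erasure channel, for example, it would have to be private when a letter is seen, and it would waste the allowance $\eps$ when the letter is erased. We therefore spread each message over all $L$ letters. Eve's uncertainty then acts like Gaussian noise of predictable variance, which we can compensate in advance.

Let $\|\cdot\|$ denote the supremum norm, let $G\sim N(0,1)$, and put $H_ug(y)=\E g(y+\sqrt uG)$ for $u\ge0$. The operator $H_u$ multiplies $\sin(\omega y)$ by $e^{-u\omega^2/2}$. On finite sums of sines, this rule defines $H_u$ for all real $u$.

Random projections of a high-dimensional law are often close to Gaussian \cite{diaconis84}. We need a one-sided statement of this kind that holds under a weak hypothesis and has an exponential tail.

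\begin{lemma}\label{lem:proj}
Let $B,\zeta,\eta>0$, and let $g$ be a finite sum of sines. There are $\gamma,c>0$ such that the following holds for all large $L$. Let $\pi$ be a product distribution on $[-B,B]^L$ whose coordinate variances have average $v$. Let $\nu$ be a distribution with $\nu\le e^{\gamma L}\pi$. Suppose $\|H_ug\|\le b$ for all $u\ge\max(0,v-\zeta/2)$. Then for $a\sim N(0,I/L)$,
\[
\Pr\Bigl[\Bigl|\int g(\langle a,x\rangle)\,d\nu(x)\Bigr|>b+\eta\Bigr]\le e^{-cL}.
\]
\end{lemma}

\noindent\emph{Proof.}
Put $\Lambda=4B^4/\zeta$. Let $\mathcal W$ be the span of the eigenvectors of $\int xx^{\mathsf T}d\nu$ with eigenvalue above $\Lambda$. The trace is at most $B^2L$, so $\dim\mathcal W\le B^2L/\Lambda$. The distance $r(x)$ from $x$ to $\mathcal W$ is convex and $1$-Lipschitz, and
\[
\int r^2d\pi\ge Lv-B^2\dim\mathcal W\ge L(v-\zeta/4).
\]
By Proposition \ref{prop:conc}(b), the median of $r$ under $\pi$ is at least $(\int r^2d\pi)^{1/2}-O(B)$. Since $v\le B^2$, the same proposition gives
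\[
\pi[r^2<L(v-\zeta/2)]\le e^{-2\gamma L}
\]
for some $\gamma>0$ depending only on $B$ and $\zeta$. The $\nu$-probability of this event is at most $e^{-\gamma L}$.

Write $a=a'+a''$, with independent components $a'\in\mathcal W$ and $a''\in\mathcal W^\perp$. Let $F$ be the integral in the statement. Its mean given $a'$ is
\[
\int(H_{r(x)^2/L}\,g)(\langle a',x\rangle)\,d\nu(x),
\]
which is at most $b+\|g\|e^{-\gamma L}$ in absolute value. The derivative of $F$ along a unit vector $y\in\mathcal W^\perp$ is at most $\|g'\|\int|\langle y,x\rangle|d\nu\le\|g'\|\sqrt\Lambda$ in absolute value. Proposition \ref{prop:conc}(a), applied to $a''$ with deviation $\eta/2$, finishes the proof. \qed

The construction below is a perceptron-type Gibbs distribution, and we analyze it by removing one factor at a time, as in the cavity method \cite{talagrand11}. Periodic dependence on a random projection also appears, for a different purpose, in \cite{bruna21}.

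\noindent\emph{Proof of Proposition \ref{prop:emb}.}
Let $P$ be the law of $(V^*,Y,Z)$, and discard letters of probability zero. Fix $0<\eta<1/20$ with $(1-18\eta)/(1+4\eta)^2\ge1-\eta_0$, and put $\theta=\eps/(1+4\eta)$. We first choose some functions, then take $\theta$ small, and then take $L$ large.

\emph{Choice of functions.}
Since $I(V^*;Z)>0$, there is a function $\xi(V^*)$ with mean $0$ and variance $1$ such that $\hat\xi(z)=\E[\xi(V^*)|Z=z]$ has $\kappa=\E\hat\xi(Z)^2>0$. The mean conditional variance of $\xi(V^*)$ given $Z$ is $1-\kappa$. Put $B=\|\xi\|$.

Let $f_0$ be a Fej\'er mean of the square wave $\mathrm{sign}(\sin y)$, of order so high that $f_0^2$ has average at least $1-\eta$ over a period. It is a finite sum of sines with $\|f_0\|\le1$. For large $\omega$, the function $f(y)=f_0(\omega y)$ satisfies $\E f(\sqrt\kappa G)^2\ge1-2\eta$ and $\|H_\kappa f\|\le\eta$. Fix such an $\omega$. Put $g=H_{-(1-\kappa-\zeta)}f$, with $\zeta>0$ so small that
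\begin{equation}
\E[(f\cdot H_{1-\kappa}g)(\sqrt\kappa G)]=\E[(f\cdot H_\zeta f)(\sqrt\kappa G)]\ge1-3\eta.\label{eq:corr}
\end{equation}
Since $H_u$ is a contraction for $u\ge0$,
\begin{equation}
\|H_ug\|\le\begin{cases}1&\mbox{if }u\ge1-\kappa-\zeta,\\ \eta&\mbox{if }u\ge1-\zeta.\end{cases}\label{eq:heat}
\end{equation}
Finally, let $\sigma:\ZM\to[-1,1]$ be the indicator of a set of size $\lfloor M/2\rfloor$ minus its mean. It has mean $0$ and variance $w$, and its two values differ by $1$.

\emph{The embedding.}
Let $\mathcal T$ be a type class of length $L$ whose type is within $O(1/L)$ of $P_{V^*}$, so that $P^L(\mathcal T)\ge L^{-O(1)}$. Let $A=(a_1,\ldots,a_t)$ be independent $N(0,I/L)$ vectors, independent of $S$. Apply $\xi$ and $\hat\xi$ to sequences letter by letter, and put $g_j(v)=g(\langle a_j,\xi(v)\rangle)$. Assume $\theta\|g\|\le1/2$. For $\mathcal J\subseteq\{1,\ldots,t\}$, define a distribution on $\mathcal T$ by
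\[
\Gamma_{\mathcal J}(v|s,A)=\frac1{|\mathcal T|\,N_{\mathcal J}}\prod_{j\in\mathcal J}\bigl(1+\theta\sigma(s_j)g_j(v)\bigr),
\]
where $N_{\mathcal J}=N_{\mathcal J}(s,A)$ is the normalizing factor. The embedding draws $V$ from $\Gamma_{\{1,\ldots,t\}}$. We shall fix $A$ at the end.

With $K=3\rho\|g\|+1$, we have for large $L$ and all $\mathcal J$, $s$, $A$
\begin{equation}
\Gamma_{\mathcal J}(v|s,A)\le e^{K\theta L}P^L(v).\label{eq:dom}
\end{equation}
Consider a fixed function of $(V^*,Z)$ and a fixed tolerance. Under $P^L$, its empirical average misses its mean by more than the tolerance with exponentially small probability. By (\ref{eq:dom}), this remains true when $V\sim\Gamma_{\mathcal J}$, provided $\theta$ is small. We refer to this fact as \emph{typicality}.

Fix $j$. The \emph{cavity law} is the joint law obtained by omitting the $j$-th factor when $V$ is drawn. Under it, $a_j$ and $S_j$ are independent of each other and of all the other variables. Let $b_j$ be the cavity mean of $g_j(V)$ given $(S,A)$, and let $b_j(z)$ be the cavity mean given also $Z^L=z$. Neither depends on $S_j$. Given $S=s$, the true laws of $(A,V,Z^L)$ and of $(A,Z^L)$ have the respective densities
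\begin{equation}
\frac{1+\theta\sigma(s_j)g_j(V)}{1+\theta\sigma(s_j)b_j}
\quad\mbox{and}\quad
\frac{1+\theta\sigma(s_j)b_j(Z^L)}{1+\theta\sigma(s_j)b_j}\label{eq:dens}
\end{equation}
with respect to the cavity law. Both densities are at most $3$.

\emph{Privacy.}
We claim that under the cavity law, except with probability $e^{-\Omega(L)}$,
\begin{equation}
|b_j|\le2\eta,\qquad|b_j(Z^L)|\le1+\eta.\label{eq:good}
\end{equation}
Take $\theta$ so small that $(K+1)\theta\le\gamma$, with $\gamma$ from Lemma \ref{lem:proj}. Condition on $S$ and on the vectors other than $a_j$. The first bound follows from Lemma \ref{lem:proj} applied to the law of $\xi(V)$, by (\ref{eq:heat}) and (\ref{eq:dom}).

For the second bound, let $Q$ be the conditional cavity law of $Z^L$. By Markov's inequality, $P^L(z)\le e^{\theta L}Q(z)$ except with $Q$-probability $e^{-\theta L}$. For such $z$, Bayes' rule and (\ref{eq:dom}) bound the cavity posterior of $V$ by $e^{(K+1)\theta L}P^L(v|z)$, and $P^L(\cdot|z)$ is a product distribution. By typicality, the variances of $\xi$ under its factors have average at least $1-\kappa-\zeta/2$, except with exponentially small probability. Since $a_j$ is independent of $Z^L$, Lemma \ref{lem:proj} and (\ref{eq:heat}) give the second bound.

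The event (\ref{eq:good}) does not involve $s_j$, and it fails with probability $e^{-\Omega(L)}$ under the true law as well. On this event, changing $s_j$ changes the logarithm of the second density in (\ref{eq:dens}) by at most $\theta(1+3\eta)/(1-2\theta)$. This is at most $\eps$ for small $\theta$. Hence, uniformly in $s$, $j$ and $d$,
\begin{equation}
\E_A\,d_\eps(P_{Z^L|s,A},P_{Z^L|s+d\mathbf 1_j,A})\le e^{-\Omega(L)}.\label{eq:priv}
\end{equation}

\emph{The allowed leakage is almost fully used.}
Put $\phi_j=f(\langle a_j,\hat\xi(Z^L)\rangle)$, and let $\E'$ denote the cavity expectation. Under the cavity law, given $(V,Z^L)$, the pair $\langle a_j,\xi(V)\rangle$, $\langle a_j,\hat\xi(Z^L)\rangle$ is centered Gaussian. Its two variances and its covariance are the empirical averages of $\xi^2$, $\hat\xi^2$ and $\xi\hat\xi$, whose means under $P$ are $1$, $\kappa$ and $\kappa$.

The conditional mean of $g_j\phi_j$ is a bounded continuous function of these three numbers. At $(1,\kappa,\kappa)$ it equals the left side of (\ref{eq:corr}). Typicality therefore gives $\E'[g_j\phi_j]\ge1-4\eta-o(1)$. Also $\E'|b_j|\le2\eta+o(1)$ by (\ref{eq:good}). Expanding the first density in (\ref{eq:dens}) and using $\E\sigma=0$, we get
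\[
\E[\sigma(S_j)\phi_j]=\theta w\,\E'[(g_j-b_j)\phi_j]+O(\theta^2)\ge\theta w(1-7\eta)
\]
for small $\theta$ and large $L$. The constant in $O(\theta^2)$ depends only on $\|g\|$.

Under the product of the laws of $S_j$ and $(A,Z^L)$, the mean of $e^{\theta\sigma(S_j)\phi_j}$ is at most $1+w\theta^2/2+\theta^3$. The variational formula for divergence now gives
\[
I(S_j;A,Z^L)\ge\theta\,\E[\sigma(S_j)\phi_j]-\tfrac12w\theta^2-\theta^3\ge w\theta^2(\tfrac12-8\eta).
\]
The messages and $A$ are independent, so
\begin{equation}
I(S;Z^L|A)\ge tw\theta^2(\tfrac12-8\eta).\label{eq:gain}
\end{equation}

\emph{The input law is almost undisturbed.}
For fixed $A$, the expression $M^{-t}|\mathcal T|^{-1}\prod_j(1+\theta\sigma(s_j)g_j(v))$ is a distribution of $(s,v)$ whose $v$-marginal is uniform on $\mathcal T$, because $\sigma$ has mean $0$. The true law of $(S,V)$ is this distribution divided by $N_{\{1,\ldots,t\}}$. By data processing,
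\[
\E_A D(P_{V|A}\|P^L)\le-\E\log N_{\{1,\ldots,t\}}+O(\log L).
\]
We have $N_{\{1,\ldots,j\}}/N_{\{1,\ldots,j-1\}}=1+\theta\sigma(S_j)b'_j$, where $b'_j$ is the mean of $g_j$ under $\Gamma_{\{1,\ldots,j-1\}}$. The variable $b'_j$ is independent of $S_j$. The argument for the first bound in (\ref{eq:good}) applies to it and gives $\E(b'_j)^2\le4\eta^2+o(1)\le\eta$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
\begin{equation}
\E_AD(P_{V|A}\|P^L)\le tw\theta^2\eta+O(\log L).\label{eq:cost}
\end{equation}

\emph{The value.}
As $V$ has a fixed type,
\begin{align*}
I(V;Y^L|A)&=LI(V^*;Y)+O(1)-\E_AD(P_{Y^L|A}\|P_Y^L),\\
I(V;Z^L|S,A)&\le LI(V^*;Z)+O(1)-I(S;Z^L|A).
\end{align*}
By data processing, (\ref{eq:gain}) and (\ref{eq:cost}), the mean value over $A$ is at least
\[
L[I(V^*;Y)-I(V^*;Z)]+tw\theta^2(\tfrac12-9\eta)-O(\log L).
\]
By the choice of $\eta$, this is at least the stated bound.

Average (\ref{eq:priv}) over $s$, and apply Markov's inequality and a union bound over $(j,d)$. For some $c>0$, the embedding is $(\eps,e^{-cL})$-private for all $A$ outside a set of exponentially small probability. The value is $O(L)$ in absolute value for every $A$. So some $A$ outside that set has a value at least the mean minus $o(1)$, and we fix this $A$. \qed

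\section{Conclusion}\label{sec5}
We have replaced the distributional assumption of secure multiplex coding by differential privacy. The resulting capacity is at most the secrecy capacity divided by the fraction of each message that any private mechanism must leave uncertain. This bound is exact for one-bit messages over binary symmetric channels, up to the privacy level of uncoded transmission. It is exact to order $\eps^2$ on all finite channels satisfying the hypothesis of Theorem \ref{th:quad}. When Bob's transition probabilities are positive and $C_s>0$, the full channel capacity is reached at a finite $\eps$ exactly under condition (F).

The capacity at intermediate $\eps$ on general channels, the case $\delta=0$, and computationally efficient versions of the codes remain open.

\end{document}
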